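# On the Least Maximum Deviation Between a Histogram and the Underlying Density

Claude

*Autonomous unpublished manuscript*

**Summary.** Let the cells of a histogram be arbitrary intervals, chosen with knowledge of both the sample and the density $f$. If $f$ is continuously differentiable, and $f$ and $f'$ vanish at infinity, the least possible maximum deviation from $n$ observations is asymptotic to $(\max f|f'|\cdot\log n/n)^{1/3}$. A rule that sees only the data does asymptotically as well, while the best cells fixed in advance need $9/4$ times as many observations. Suppose also that $f'$ is Lipschitz, and that $f|f'|$ has finitely many global maxima, all nondegenerate. Then the least deviation and the place where it is forced are asymptotically independent. The first is asymptotically double-exponential, with constants given by the Airy function. The second is asymptotically normal about each maximum.

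## 1. Introduction

Take $n$ independent observations from a density $f$ on the line. Freedman and Diaconis [6] found the size and position of the largest error in a histogram whose cells have a common width, fixed in advance. Behind their work lies the question of how the cells ought to be chosen. Here the cells may be any intervals at all. How small can the largest error be made? Where is the obstacle to further improvement? Can the best accuracy be reached from the data alone?

The basic assumption is that

(1.1) $f$ is continuously differentiable, and $f$ and $f'$ vanish at infinity.

A *partition* divides the line into bounded cells $I=(a,b]$, only finitely many of which meet any bounded set. The endpoints are its *edges*. Let $N(I)$ be the number of observations in $I$. The corresponding histogram is

$$H(x)=N(I)/(n|I|)\quad\text{for }x\in I.\tag{1.2}$$

For an interval $J$, let

$$\Delta_n(J)=\inf\ \sup_{x\in J}|H(x)-f(x)|,\qquad \Delta_n=\Delta_n(-\infty,\infty).\tag{1.3}$$

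The infimum is over all partitions, and is taken after the sample is drawn. Thus no method of choosing cells, even one that uses $f$, can have an error below $\Delta_n$. Let

$$L_n=\inf\{x:\Delta_n(-\infty,x]=\Delta_n\}.\tag{1.4}$$

Reading from the left, this is the place where the error $\Delta_n$ becomes unavoidable. Put

$$q=f|f'|,\qquad Q=\max q,\qquad r_n=(\log n/n)^{1/3}.\tag{1.5}$$

For the limit law, assume too that

(1.6) $f'$ is Lipschitz; $q=Q$ exactly at the points $x_1,\dots,x_k$; and $q(x_i+u)=Q[1-\tfrac12\beta_iu^2+o(u^2)]$ as $u\to0$, with $\beta_i>0$.

Let $a_1=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$, and let $\Phi$ be the standard normal distribution function. Define

$$\alpha=2^{2/3}|a_1|=3.71\ldots,\qquad K=2^{2/3}/\operatorname{Ai}'(a_1)^2=3.22\ldots,\tag{1.7}$$

$$\gamma_i=K\,(6\pi/\beta_i)^{1/2}\,[f'(x_i)^2/f(x_i)]^{1/3},\qquad \gamma=\gamma_1+\dots+\gamma_k,\tag{1.8}$$

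$$w_n(x)=\log n-3\alpha(\log n)^{1/3}-\tfrac32\log\log n+3x.\tag{1.9}$$

Here is the main result.

(1.10) **Theorem.** (a) *Assume* (1.1). *Then $\Delta_n/r_n\to Q^{1/3}$ in probability.*

(b) *Assume* (1.1) *and* (1.6). *Fix $i$, $x$, and $y<y'$. The probability that*

$$y<(\tfrac13\beta_i\log n)^{1/2}(L_n-x_i)<y'\qquad\text{and}\qquad n\Delta_n^3/Q<w_n(x)$$

*tends to*

$$\frac{\gamma_i}{\gamma}\,[\Phi(y')-\Phi(y)]\cdot\exp\{-\gamma e^{-x}\}.$$

Knowledge of $f$ turns out to be unnecessary, even on the fine scale of (b).

(1.11) **Theorem.** *There is a rule for choosing the cells from the data alone whose histogram $\hat H$ has the following properties. Under* (1.1),

$$\sup|\hat H-f|=\Delta_n+o_p(r_n).$$

*If also $f'$ is Lipschitz, the remainder is $O_p(r_n^{6/5})$. Hence, under* (1.1) *and* (1.6), *the probability that $n\sup|\hat H-f|^3/Q<w_n(x)$ tends to $\exp\{-\gamma e^{-x}\}$.*

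On the other hand, no choice of a common width can reach this accuracy. Neither can any choice from a moderately long list of partitions.

(1.12) **Proposition.** *Assume* (1.1). *Let $\mathcal C_n$ be either the collection of all partitions into cells of equal width, or a nonrandom finite collection with $\log|\mathcal C_n|=o(n^\delta)$ for every $\delta>0$. If $c<9/4$, then with probability tending to one, every partition in $\mathcal C_n$ gives $\sup|H-f|\ge(cQ)^{1/3}r_n$. If $c>9/4$, there are nonrandom partitions for which $\sup|H-f|<(cQ)^{1/3}r_n$ with probability tending to one.*

Informally, the constant in (1.10a) arises as follows. Where $|f'|=s$, a cell of length $\ell$ has bias $s\ell/2$. If the error is to stay below $\varepsilon$, this leaves $\varepsilon-s\ell/2$ for sampling error. Most fluctuations in the data can be dodged by moving the edges. The likeliest one that cannot is an excess or deficit shaped like the triangle $(\varepsilon-s|u|)_+$. Its probability is roughly $\exp\{-n\varepsilon^3/(3q)\}$, and there are roughly $n^{1/3}$ places for it to occur.

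The limit law needs much more than this count. It rests on a renewal structure in the set of points that can be reached by acceptable cells. Section 2 reduces (1.10) to a problem about Brownian motion, which is solved in Sect. 3. Section 4 proves (1.11) and (1.12), and Sect. 5 gives examples. All the results concern a fixed $f$. The second term in (1.9) is large at practical sample sizes, so that formula should not be used as a numerical approximation.

Limit laws for the maximum deviation with fixed cells go back to Smirnov [18]. The location, and the competition with bias, were treated in [6]; the division into zones in Sect. 2 follows that paper. Kogure [10] found the best nonrandom cells for mean integrated squared error. For cells that depend on the data, there are consistency theorems [15] and constructions with good rates of convergence [14, 17]. Maillard [16] gives bounds in the supremum norm, up to constant factors. None of these papers determines $\Delta_n$.

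The closest result is that of Durot, Kulikov and Lopuhaä [4]. They obtain a double-exponential law for one particular histogram with random cells, the Grenander estimator of a decreasing density. Its constant is $(2q)^{1/3}$ where the best is $q^{1/3}$: see (5.3). Their work, like the present one, depends on the formulas of Groeneboom [7].

For Lipschitz densities, the minimax constant of Korostelev and Nussbaum [12] also has the form (height $\times$ slope)$^{1/3}$, and comes from the same triangle. Their lower bound reflects ignorance of $f$, so it says nothing about $\Delta_n$. To our knowledge, both the constant and the limit law for $\Delta_n$ are new.

One elementary fact will be used repeatedly. It disposes of very short cells.

(1.13) **Lemma.** *Let $\mu$ be an additive real function of intervals, and suppose $|g(x)-g(y)|\le s|x-y|$. Consider a finite partition of an interval of length at least $\delta$. Its cells can be merged, by a rule depending only on the edges, so that each new cell has length at least $\delta$ and exceeds one of its old cells in length by less than $2\delta$. If*

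$$\sup_{x\in I}\,[\mu(I)/|I|-g(x)]<\varepsilon$$

*for all old cells, the same holds for all new cells with $\varepsilon+4s\delta$ in place of $\varepsilon$. Likewise for $g(x)-\mu(I)/|I|$.*

*Proof.* Collect cells from the left, closing a group as soon as its length reaches $\delta$. Add any remainder to the last group. In a group $I=\bigcup I_j$, the cells other than the one that closed it have total length less than $2\delta$. For $x\in I$,

$$\frac{\mu(I)}{|I|}-g(x)\le\sum_j\frac{|I_j|}{|I|}\Big\{\sup_{I_j}\Big[\frac{\mu(I_j)}{|I_j|}-g\Big]+s\operatorname{dist}(x,I_j)\Big\}.$$

The closing cell is within $2\delta$ of $x$. The others are within $|I|$ of $x$, and have total weight at most $2\delta/|I|$. □

(1.14) **Notation.** The sign $\approx$ means that the ratio of the two sides tends to 1. The supremum norm is $\|\cdot\|$. The letter $C$ denotes constants, which may depend on $f$ and may change from line to line.

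## 2. The Proof of the Main Theorem

Given a function $G$, define the *cost* of the cell $(a,b]$ to be

$$\frac{|G(b)-G(a)|}{b-a}+\frac{b-a}{2}.\tag{2.1}$$

The cell is *good at level $\lambda$* if its cost is less than $\lambda$. A *chain* from $a$ to $b$ is a finite partition of $(a,b]$. It is good if all its cells are.

Apply (1.13) with $g(t)=t$ and $\mu(a,b]=G(b)-G(a)+\int_a^b t\,dt$. This gives

(2.2) The cells of a chain can be merged to have length at least $\delta$, raising the level by at most $4\delta$. If the increments of $G$ are then changed by at most $\eta$, the level rises by at most $\eta/\delta$ more. The same holds if the absolute value is dropped from (2.1).

Now take $G$ to be a standard Brownian motion $W$. Let $\mathcal A(\lambda,T)$ be the event that there is a good chain at level $\lambda$ from $0$ to $T$. Let $\mathcal A'(\lambda,T)$ be the event that there is one from some point of $[\lambda,6\lambda]$ to some point of $[T-6\lambda,T-\lambda]$. The next result is proved in Sect. 3.

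(2.3) **Theorem.** *There is a function $\rho$ such that, for $\lambda\ge1$ and $T\ge13\lambda$, the probabilities of $\mathcal A(\lambda,T)$ and $\mathcal A'(\lambda,T)$ are both within $4e^{-\lambda^3/768}$ of $e^{-\rho(\lambda)T}$. As $\lambda\to\infty$,*

$$\rho(\lambda)\approx K\exp\{-\tfrac13\lambda^3-\alpha\lambda\}.$$

Assume (1.1). By uniform continuity, the line can be cut into two half-lines and finitely many short intervals, so that every piece satisfies

$$\inf q\ge Q/128\tag{2.4}$$

or

$$\sup f\cdot\sup|f'|\le Q/64.\tag{2.5}$$

Let zone II consist of the pieces satisfying (2.5), among them the half-lines, and let zone I be the rest. Zone I is bounded, and $f$ and $|f'|$ are bounded away from zero on it. It contains a neighborhood of every point where $q=Q$.

For zone II, it is enough to use Bernstein's inequality: if $N$ is binomial $(n,p)$,

$$P\{|N-np|\ge m\}\le2\exp\{-m^2/(2np+m)\}.\tag{2.6}$$

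(2.7) **Lemma.** *Zone II has a nonrandom partition for which, with probability tending to one, $|H-f|\le0.8\,Q^{1/3}r_n$ throughout the zone.*

*Proof.* On one piece, let $f\le A$ and $|f'|\le S$, where $AS=Q/64$. Use equal cells of width $h\approx(A/S^2)^{1/3}r_n$, with probabilities $p_j$ and counts $N_j$. Put $m=2(nAh\log n)^{1/2}$.

At most $n$ cells have $p_j\ge1/n$. For each of them, $P\{|N_j-np_j|\ge m\}\le n^{-2+o(1)}$ by (2.6). For any other cell, this probability is at most $P\{N_j\ge m\}\le np_j/\lfloor m\rfloor!$. So the sum over all cells tends to zero. Outside these events,

$$|H-f|\le m/(nh)+Sh\approx3(AS)^{1/3}r_n=\tfrac34Q^{1/3}r_n.\qquad\square$$

Cut zone I into *blocks* of length at least $(\log n)^{-2}$, on each of which $f$ and $|f'|$ vary by a factor of at most $1+\theta$. Here $\theta$ is small and $\theta\ge(\log n)^{-2}$. The blocks and $\theta$ are nonrandom, but may depend on $n$.

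Let $F$ and $F_n$ be the true and empirical distribution functions. Consider a tolerance $\varepsilon$ between $0.9\,Q^{1/3}r_n$ and $2Q^{1/3}r_n$. For the block $B=(u,v]$, put

$$m_B=\Big[\frac{f(v)^4}{nf'(v)^2}\Big]^{1/3},\qquad T_B=\frac{F(v)-F(u)}{m_B},\qquad\lambda_B=\varepsilon\Big[\frac n{q(v)}\Big]^{1/3}.\tag{2.8}$$

Thus $\lambda_B$ is of order $(\log n)^{1/3}$, and

$$T_B=[1+O(\theta)]\,|B|\,[nf'(v)^2/f(v)]^{1/3}.$$

Let $\lambda_B^\pm=(1\pm C\theta)\lambda_B$, with $C$ sufficiently large.

(2.9) **Lemma.** *On a suitable probability space there are independent Brownian motions $W_B$, and an event $\Omega_n$ of probability tending to one, such that on $\Omega_n$, for every block $B$:*

(a) *if $\mathcal A(\lambda_B^-,T_B)$ holds for $W_B$, then $B$ has a partition with $\sup_B|H-f|<\varepsilon$;*

(b) *if $\Delta_n(B)<\varepsilon$, then $\mathcal A'(\lambda_B^+,T_B)$ holds for $W_B$.*

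*Proof.* Map $B$ onto $(0,T_B]$ by $t=[F(x)-F(u)]/m_B$, and set

$$G_B(t)=(n/m_B)^{1/2}[(F_n-F)(x)-(F_n-F)(u)].$$

Let $I\subset B$ be a cell. Let $\bar f$ be the average of $f$ over $I$, and $\xi=N(I)/(n|I|)-\bar f$. Then

$$\sup_I|H-f|=\max\{\xi+(\bar f-\inf_If),\ -\xi+(\sup_If-\bar f)\}.$$

Since $f$ is monotone on $B$, both terms in parentheses are $[1+O(\theta)]\,|f'(v)|\,|I|/2$. If the image of $I$ has length $\ell$, then $|I|=[1+O(\theta)]m_B\ell/f(v)$. Substituting from (2.8),

$$\sup_I|H-f|=[1+O(\theta)]\,[q(v)/n]^{1/3}\times(\text{cost of the image of $I$ for $G_B$}).\tag{2.10}$$

By the theorem of Komlós, Major and Tusnády [11], there is a Brownian motion $W_n$ such that, with probability tending to one,

$$\big\|n(F_n-F)-n^{1/2}[W_n(F)-F\,W_n(1)]\big\|\le C\log n.$$

Let $\Omega_n$ be the event that this holds and $|W_n(1)|\le\log n$. Put

$$W_B(t)=m_B^{-1/2}[W_n(F(u)+m_Bt)-W_n(F(u))],\qquad0\le t\le T_B.$$

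These processes are independent. On $\Omega_n$,

$$G_B(t)=W_B(t)-t\,m_B^{1/2}W_n(1)+O(n^{-1/3}\log n).$$

Use (2.2) with $\delta=n^{-1/6}$. After merging, a good chain for either of $G_B$, $W_B$ is good for the other, at a level higher by $O(n^{-1/6}\log n)=o(\theta\lambda_B)$. With (2.10), this proves (a).

For (b), take a histogram with $\sup_B|H-f|<\varepsilon$. Each cell meets $B$ in a length of at most $2\varepsilon/\inf_B|f'|$, which is at most $3\lambda_B$ on the $t$-scale. So the cells inside $B$ form a chain from $[0,3\lambda_B]$ to $[T_B-3\lambda_B,T_B]$. After merging, this chain is good for $W_B$ at level $\lambda_B^+$. Its cells are then shorter than $2\lambda_B^+$, so it has edges in the two required intervals. □

Consider a fixed number of disjoint intervals $J_j$, each made up of blocks and pieces of zone II. Give each its own tolerance $\varepsilon_j$, to be used in (2.8) for its blocks. There are $O(\log^2n)$ blocks, and for each the error in (2.3) is bounded by a negative power of $n$. So (2.3), (2.7) and (2.9) give

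$$e^{-\sum T_B\rho(\lambda_B^-)}-o(1)\le P\{\Delta_n(J_j)<\varepsilon_j\text{ for all }j\}\le e^{-\sum T_B\rho(\lambda_B^+)}+o(1),\tag{2.11}$$

the sums being over the blocks in $\bigcup J_j$.

*Proof of* (1.10a). Take $\varepsilon=(cQ)^{1/3}r_n$ with $c$ near 1. Use fixed blocks and a fixed, sufficiently small $\theta$. Each $T_B$ is of order $n^{1/3}$.

If $c>1$, then $(\lambda_B^-)^3\ge c'\log n$ for all $B$, with $c'>1$. So the first sum in (2.11) tends to zero. If $c<1$, then $(\lambda_B^+)^3\le c'\log n$ with $c'<1$, for a block containing a maximum of $q$. So the second sum tends to infinity. □

*Proof of* (1.10b). Let $\sigma_j=[3/(\beta_j\log n)]^{1/2}$. Put $z=x_i+\sigma_iy$ and $z'=x_i+\sigma_iy'$, and

$$J_1=(-\infty,z],\qquad J_2=(z,z'],\qquad J_3=(z',\infty).$$

Use blocks of length between $(\log n)^{-2}$ and $2(\log n)^{-2}$, with $z$ and $z'$ among the endpoints. Since $f'$ is Lipschitz, $\theta$ can be taken as $C(\log n)^{-2}$. Then $\theta\lambda_B^3\to0$.

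Let $\varepsilon^3=Qw_n(x)/n$, and $\lambda(u)^3=w_n(x)Q/q(u)$. By (2.3), with either sign,

$$\sum_{B\subset J_j}T_B\rho(\lambda_B^\pm)\approx K\int\Big[\frac{nf'(u)^2}{f(u)}\Big]^{1/3}\exp\{-\tfrac13\lambda(u)^3-\alpha\lambda(u)\}\,du,\tag{2.12}$$

where the integral is over the part of $J_j$ in zone I. From (1.9),

$$n^{1/3}\exp\{-\tfrac13w_n(x)-\alpha w_n(x)^{1/3}\}\approx e^{-x}(\log n)^{1/2}.$$

At $u=x_l+\sigma_lv$, condition (1.6) gives

$$\tfrac13[\lambda(u)^3-w_n(x)]\to\tfrac12v^2,\qquad\lambda(u)-w_n(x)^{1/3}\to0.$$

On zone I, $Q/q(u)-1$ is at least a positive multiple of $\min_l(u-x_l)^2$, so dominated convergence applies. Hence (2.12) tends to $c_je^{-x}$, where the $c_j$ are positive and

$$c_2=\gamma_i[\Phi(y')-\Phi(y)],\qquad c_1+c_2+c_3=\gamma.$$

By (2.11), the three variables $\tfrac13[n\Delta_n(J_j)^3/Q-w_n(0)]$ converge jointly in law. The limits are independent, with distribution functions $\exp\{-c_je^{-x}\}$. For these limits, the probability that the second is the largest and is less than $x$ equals

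$$(c_2/\gamma)\exp\{-\gamma e^{-x}\}.\tag{2.13}$$

It remains to splice the three intervals. With probability tending to one, all three $\Delta_n(J_j)$ lie strictly between $0.9\,Q^{1/3}r_n$ and $2Q^{1/3}r_n$. Take histograms whose errors on $J_1$ and $J_2$ respectively are in this range. Since $|f'|$ is bounded below near $z$, the first has an edge in $[z-Cr_n,z-r_n]$, and the second has an edge in $[z+r_n,z+Cr_n]$.

Join these edges by equal cells of width between $\delta r_n$ and $2\delta r_n$, where $\delta<1$ is fixed and $2\delta\|f'\|<Q^{1/3}/2$. On $[z-Cr_n,z+Cr_n]$, the oscillation of $F_n-F$ is $O_p[(r_n/n)^{1/2}]=o_p(r_n^2)$. So the new cells have errors of at most $Q^{1/3}r_n/2+o_p(r_n)$. Do the same at $z'$. Thus, with probability tending to one,

$$\Delta_n(J_1\cup J_2)=\max_{j\le2}\Delta_n(J_j),\qquad\Delta_n=\max_{j\le3}\Delta_n(J_j),$$

and there are no ties. According as the first, second or third variable is the largest, $L_n\le z$, or $z\le L_n\le z'$, or $L_n\ge z'$. Since (2.13) is continuous in $y$ and $y'$, the result follows. □

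## 3. The Brownian Problem

This section proves (2.3). The existence of $\rho$ comes from subadditivity. The rate is then computed for a one-sided version of the problem. Finally, the two sides are shown not to interact.

Take $W$ to be defined on the whole line, and let $\varphi(\ell)=\lambda\ell-\ell^2/2$. Call the cell $(a,b]$ *upper* if $b-a<5\lambda$ and

$$W(b)-W(a)<\varphi(b-a).\tag{3.1}$$

Call it *lower* if it is upper for $-W$. A cell is good exactly when it is both, and its length is then less than $2\lambda$. Define $\mathcal A_+$ and $\mathcal A_+'$ like $\mathcal A$ and $\mathcal A'$, but with upper cells. Define $\mathcal A_-$ with lower cells.

By the reflection principle,

$$P\{\text{the oscillation of $W$ on }[0,t]\text{ is at least }x\}\le2e^{-x^2/(8t)}.\tag{3.2}$$

Call an interval *quiet* if the oscillation on it is at most $\lambda^2/4$. Since $\varphi\ge3\lambda^2/8$ on $[\lambda/2,\lambda]$,

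(3.3) any two points of a quiet interval that are at least $\lambda/2$ apart are joined by a good chain.

(3.4) **Lemma.** *There is a finite $\rho=\rho(\lambda)\ge0$ such that, for $T\ge13\lambda$,*

$$P(\mathcal A)\le e^{-\rho T}\le P(\mathcal A')\le P(\mathcal A)+4e^{-\lambda^3/768}.$$

*The same holds for $\mathcal A_+$ and $\mathcal A_+'$, with a rate $\rho_+$.*

*Proof.* Let $p(T)=P(\mathcal A)$. By independence of increments, $p(S+T)\ge p(S)p(T)$. By (3.3), $p$ is bounded away from zero on $[\lambda,2\lambda]$. So $-T^{-1}\log p(T)$ converges to its infimum $\rho$ as $T\to\infty$. This gives the first inequality.

A chain from $0$ to $mT$ with cells shorter than $5\lambda$ has an edge in every subinterval of length $5\lambda$. Hence $p(mT)\le P(\mathcal A')^m$, which gives the second inequality.

If $[0,6\lambda]$ and $[T-6\lambda,T]$ are quiet, then $\mathcal A'$ implies $\mathcal A$. So the third follows from (3.2). The argument for upper chains is the same. □

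Next, let

$$Y(v)=W(v)+\lambda v-\tfrac12v^2,\qquad M=M(\lambda)=\max_{v\ge0}Y(v).$$

The maximum is attained at an almost surely unique point $V$ [9, Lemma 2.6]. The following formula is due to Groeneboom [7]. It is obtained from [8, Theorem 3.1(i)] by rescaling time by $2^{2/3}$ and space by $2^{1/3}$:

$$\kappa(\lambda):=\lim_{\eta\downarrow0}\frac{P\{M(\lambda)<\eta\}}\eta=\frac{e^{-\lambda^3/6}}{2^{2/3}\pi}\int_{-\infty}^\infty\frac{\exp(i2^{-1/3}\lambda y)}{\operatorname{Ai}(iy)}\,dy.\tag{3.5}$$

The function $\kappa$ is positive and continuous. For large $\lambda$, the integral is dominated by the residue at $a_1$; see [7, Corollary 3.4]. Thus

$$\kappa(\lambda)\approx\frac{2^{1/3}}{\operatorname{Ai}'(a_1)}\exp\{-\tfrac16\lambda^3+2^{-1/3}a_1\lambda\}.\tag{3.6}$$

So what has to be proved is that $\rho\approx\kappa^2$. The factor $1/2$ in the next lemma arises as in Chernoff [2].

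(3.7) **Lemma.** $EV=\lambda+\kappa/2$.

*Proof.* Let $m(\lambda)=EM(\lambda)$. Uniqueness of $V$ and dominated convergence give $m'(\lambda)=EV$.

The derivative can also be found from the Markov property at a small time $\delta$. Let $Z=\max_{[0,\delta]}Y-Y(\delta)$. Then

$$M=Y(\delta)+M^*+(Z-M^*)_+,$$

where $M^*$ is independent of $Z$ and distributed like $M(\lambda-\delta)$. For $\delta<\delta_0$, the probability $P\{M^*<y\}$ lies between $P\{M(\lambda)<y\}$ and $P\{M(\lambda-\delta_0)<y\}$. Also, $Z/\sqrt\delta$ converges, with all moments, to the absolute value of a standard normal variable. By (3.5) and the continuity of $\kappa$,

$$E(Z-M^*)_+=E\int_0^ZP\{M^*<y\}\,dy=\tfrac12\kappa\delta+o(\delta).$$

Hence $m(\lambda)-m(\lambda-\delta)=\lambda\delta+\kappa\delta/2+o(\delta)$. □

Put $X(t)=W(t)-\lambda t$, so that (3.1) reads

$$X(b)<X(a)-\tfrac12(b-a)^2.$$

Fix $0<\eta<1$. Divide time into alternating *open* and *closed* phases, beginning with an open phase at time 0. A somewhat similar use of alternating stopping times occurs in Burdzy's proof [1] that Brownian motion has no points of increase.

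An open phase starting at $s$ ends at the first time $\tau>s$ when $X$ meets the envelope

$$\Psi(t)=\max_{s\le a\le t}\,[X(a)+\eta1_{\{a=s\}}-\tfrac12(t-a)^2].\tag{3.8}$$

A closed phase starting at $\tau$ ends at the first time $t$ when

$$X(t)=X(\tau)-\eta-\tfrac12(t-\tau)^2.$$

This may never happen. Let $\zeta$ be the start of the first closed phase that does not end.

By the strong Markov property, the durations can be represented as independent variables $D_1,U_1,D_2,U_2,\dots$, read up to the first infinite one. The $D_j$ have a common law, and so do the $U_j$. The proof of (3.10) will show that $ED_1<\infty$ when $\eta$ is small. Only such $\eta$ are used.

The point of the construction is that $\zeta$ marks how far upper chains can go, with an error that does not accumulate from phase to phase.

(3.9) **Lemma.** *Let $T\ge1$.*

(a) *If a chain from $0$ to $T$ satisfies* (3.1) *at level $\lambda-6\sqrt\eta$, then $\zeta\ge T$.*

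(b) *If $\zeta>T$, then some chain from $0$ to a point beyond $T$ satisfies* (3.1) *at level $\lambda+6\sqrt\eta$.*

*Proof.* Let $\tilde X=X$ on each open phase $(s,\tau]$. Let $\tilde X=X+\eta$ at time 0 and on each closed phase $(\tau,s']$. The increments of $X$ and $\tilde X$ differ by at most $\eta$. By (2.2) with $\delta=\sqrt\eta$, it suffices to prove (a) for $\tilde X$ at level $\lambda$, and (b) for $\tilde X$ at level $\lambda+\eta$.

*Part* (a). For $a\le b$, say that $b$ *dominates* $a$ if $\tilde X(b)\ge\tilde X(a)-(b-a)^2/2$. Then $(a,b]$ cannot be a cell of the chain. The relation is transitive, because $x^2+y^2\le(x+y)^2$ for $x,y\ge0$.

The end $\tau$ of an open phase dominates every point of $[s,\tau]$. Every point of the next closed phase dominates $\tau$. So every point of a closed phase dominates all points of the earlier intervals $[s,\tau]$. By induction, all edges of a chain from 0 lie in the intervals $[s,\tau]$. None of them exceeds $\zeta$.

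*Part* (b). First, every $t\in(s,\tau)$ can be reached from $s$ at level $\lambda$. Points near $s$ are reached in one step, thanks to $\eta$. Suppose the unreachable points had an infimum $r<\tau$. Then $X(r)<\Psi(r)$, so the maximum defining $\Psi(r)$ is attained at some $a<r$. This $a$ is either $s$ or a reachable point. All points near $r$ can be reached from it in one step, a contradiction.

Second, let $s'$ be the start of the next open phase. Then $\tilde X(s')=\tilde X(\tau)-(s'-\tau)^2/2$. So for $t$ just below $\tau$, the cell $(t,s']$ is acceptable at level $\lambda+\eta$. Continuing in this way reaches points arbitrarily close to $\zeta$. □

(3.10) **Lemma.** *Fix $\lambda\ge1$ and $T$. With an absolute constant $C$,*

$$\limsup_{\eta\to0}P\{\zeta\le T\}\le\tfrac12\kappa^2T+C\lambda^2\kappa,\qquad\limsup_{\eta\to0}E\zeta\le2\kappa^{-2}+C\kappa^{-1}.$$

*Proof. The closed phases.* The duration $U$ is the time at which $Z(t)=\eta+W(t)-\lambda t+t^2/2$ hits zero. By symmetry and (3.5),

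$$P\{U=\infty\}=P\{M<\eta\}\approx\kappa\eta\quad\text{as }\eta\to0.$$

Up to time $t_0=\lambda/2$, the drift of $Z$ is at most $-\lambda/2$. Optional stopping gives $E\min(U,t_0)\le2\eta/\lambda$, and hence $P\{U>t_0\}\le4\eta/\lambda^2$. If $t_0<U<\infty$, then $U-t_0$ is at most the last $v$ for which

$$W(t_0+v)-W(t_0)-\lambda v+\tfrac12v^2\le0.$$

This last time is independent of the past and has mean $O(\lambda)$. Therefore $E[U;U<\infty]\le C\eta$.

*The open phases.* Run open phases only, one after another, starting at times $0=s_0<s_1<\cdots$. Let $\nu(t)$ be the number completed by time $t$. By the transitivity used in (3.9), the envelope of the current phase is

$$\Psi(t)=\max_{0\le a\le t}\,[X(a)+\eta1_{\{s_0,s_1,\dots\}}(a)-\tfrac12(t-a)^2].$$

It starts at $\eta$, and jumps by $\eta$ at each later $s_j$. Inside a phase, the maximizing $a$ stays locally away from $t$. So $\Psi(t)+t^2/2$ is locally a maximum of linear functions. It follows that $\Psi'(t)=-A(t)$ almost everywhere, where $t-A(t)$ is a maximizing $a$. Thus

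$$\eta\,\nu(T)=\Psi(T)-\eta+\int_0^TA(t)\,dt.\tag{3.11}$$

For fixed $t$, the process $X(t-v)-X(t)-v^2/2$, $v\ge0$, is a copy of $Y$. In terms of this copy, $0\le\Psi(t)-X(t)\le M+\eta$. Moreover, $Y(A(t))$ is within $\eta$ of the maximum of $Y$ over $[0,t]$. Let $V_\eta^-$ and $V_\eta^+$ be the first and last $v$ with $Y(v)\ge M-\eta$. Then

$$V_\eta^-1_{\{V\le t\}}\le A(t)\le V_\eta^+.$$

Take expectations in (3.11), recalling that $EX(T)=-\lambda T$. This gives

$$\eta E\nu(T)\le EM+T(EV_\eta^+-\lambda).$$

With the elementary renewal theorem, it also gives

$$\eta/ED_1=\lim_{T\to\infty}\eta E\nu(T)/T\ge EV_\eta^--\lambda.$$

Here $EM\le C\lambda^2$. As $\eta\to0$, both $EV_\eta^\pm-\lambda$ tend to $\kappa/2$, by dominated convergence and (3.7).

*Conclusion.* First,

$$P\{\zeta\le T\}\le\sum_jP\{D_1+\dots+D_j\le T,\ U_j=\infty\}=P\{U=\infty\}\,E\nu(T).$$

Second, by Wald's identity,

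$$E\zeta=\big(ED_1+E[U;U<\infty]\big)/P\{U=\infty\}.$$

Insert the estimates above. □

(3.12) **Proposition.** $\rho_+\approx\kappa^2/2$ *as $\lambda\to\infty$.*

*Proof.* By (3.6), $\kappa(\lambda\pm\lambda^{-3})\approx\kappa(\lambda)$. In what follows, $\eta$ tends to 0 first, and then $\lambda$ tends to infinity.

Let $T=\theta\kappa^{-2}$, with $0<\theta<1$ fixed. Over a cell of length $\ell\ge5\lambda$ satisfying (3.1), $W$ falls by at least $0.3\ell^2$. Apply (3.2), and sum over the integer parts of the left edge and of $\ell$. The probability that such a cell starts in $[0,T]$ is at most $(T+1)e^{-\lambda^3}$ for large $\lambda$, and this tends to zero.

Run the phases at level $\lambda-\lambda^{-3}$. By (3.10), (3.9b) and (3.4),

$$1-\tfrac12\theta\le P\{\mathcal A_+'(\lambda,T)\}+o(1)=e^{-\theta\rho_+/\kappa^2}+o(1).$$

Letting $\theta\to0$ shows that $\limsup\rho_+/\kappa^2\le1/2$.

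Now run the phases at level $\lambda+\lambda^{-3}$, and fix any $\theta>0$. By (3.10), (3.9a) and (3.4),

$$2+o(1)\ge\kappa^2\int_{13\lambda}^{\theta\kappa^{-2}}P\{\mathcal A_+(\lambda,T)\}\,dT=\int_0^\theta e^{-u\rho_+/\kappa^2}du+o(1).$$

Letting $\theta\to\infty$ shows that $\liminf\rho_+/\kappa^2\ge1/2$. □

An upper chain and a lower chain may both exist when no good chain does. The next lemma will show that this is exponentially rarer than a one-sided failure.

(3.13) **Lemma.** *Take $\lambda=1$ and $z\ge12$. Let $S$ be the set of continuous functions on $[-6,z+6]$ for which $[-6,6]$ and $[z-6,z+6]$ are quiet, and $0$ is joined to $z$ by an upper chain and by a lower chain, but not by a good chain. If $G$ is absolutely continuous and lies in the uniform closure of $S$, then $\int G'^2>2/3$.*

*Proof.* Suppose $G_m\in S$, $G_m\to G$, and $g=G'$ has $\int g^2\le2/3$. The two end intervals are quiet for $G$. Since goodness is defined by strict inequalities, $G$ has no good chain from $0$ to $z$.

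*Step 1: $g$ is a triangle.* Let $R$ be the set of points in $(0,z)$ that can be reached from 0 by a good chain for $G$. It is open. By (3.3), it contains $[1/2,6]$ and misses $[z-6,z-1/2]$. Good cells are shorter than 2, so $R\subset(0,z-6)$.

Let $r_1$ be the first point beyond 1 that is not in $R$, and let $r_2=\sup R$. Then $6<r_1\le r_2\le z-6$, and neither point is in $R$. No good cell ends at $r_1$, because it would start in $R$. No good cell starts at $r_2$, because its left edge could be moved slightly into $R$.

So $|G(r_2+\ell)-G(r_2)|\ge\varphi(\ell)>0$ for $0<\ell<2$. By continuity, the increment has constant sign. Integrating over $0<\ell<1$,

$$\Big|\int_0^1(1-u)\,g(r_2+u)\,du\Big|\ge\int_0^1\varphi=\tfrac13.$$

By the Cauchy–Schwarz inequality, $\int_{r_2}^{r_2+1}g^2\ge1/3$, with equality only if $g(r_2+u)=\pm(1-u)$. The same argument applies to $g(r_1-u)$. So equality holds in both places, and $g$ vanishes almost everywhere else.

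If $r_1<r_2$, then $G$ is constant just to the left of $r_2$, which puts $r_2$ in $R$. So $r_1=r_2=r$, say. If the two signs differ, the cell $(r-\tfrac12,r+\tfrac12]$ has increment zero, which puts $r+\tfrac12$ in $R$. Hence

$$g(r+u)=\pm(1-|u|)_+.$$

*Step 2: $G_m$ has a good chain for large $m$.* By symmetry, take the plus sign. Move the origin to $r$. The two points to be joined are then at distance at least 6 from the origin.

Outside $(-0.1,0.1)$, we have $|g|\le0.9$. So a cell there with length between $0.05$ and $0.1$ has cost at most $0.95$ for $G$, and is good for $G_m$ when $m$ is large. It is therefore enough to find a good chain for $G_m$ from $[-5.1,-0.1]$ to $[0.1,5.1]$.

Part of the given upper chain runs between these two sets. Among all upper chains that do so, choose one with the fewest cells. Its inner edges lie in $(-0.1,0.1)$, so each of its cells meets $[-0.1,0.1]$.

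Over a cell of length $\ell\ge3/2$ meeting $[-0.1,0.1]$, the function $G$ increases by at least $\int_{0.1}^1g=0.405$, while $\varphi(\ell)\le0.375$. So for large $m$, all cells of the chain are shorter than $3/2$.

Suppose one of them, of length $\ell$, is not good. Then the increment of $G_m$ over it is at most $-\varphi(\ell)$. Since $G$ is nondecreasing, $\varphi(\ell)\le2\|G_m-G\|$. This forces $\ell<0.1$ for large $m$. So the cell has a neighbor in the chain, of length $\ell'$ say. Over their union, the increment of $G_m$ is less than

$$\varphi(\ell')-\varphi(\ell)=\varphi(\ell+\ell')-\ell(2-\ell-\ell')<\varphi(\ell+\ell').$$

Thus the union is an upper cell, contrary to minimality. So the chain is good, which contradicts $G_m\in S$. □

*Proof of* (2.3). In view of (3.4) and (3.6), only $\rho\approx\kappa^2$ remains. Fix $0<\theta<1$, and let $T\approx\theta\kappa^{-2}$ be a multiple of $12\lambda$. By (3.4) and (3.12), $P(\mathcal A_+)=P(\mathcal A_-)\to e^{-\theta/2}$.

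Restrict the edges to multiples of $2^{-m}T$. Then $\mathcal A_+$ becomes a decreasing event in finitely many independent increments, and $\mathcal A_-$ an increasing one. Such events are negatively correlated [5]. As $m\to\infty$, the restricted events increase to the original ones. Hence

$$P(\mathcal A)\le P(\mathcal A_+\cap\mathcal A_-)\le P(\mathcal A_+)P(\mathcal A_-)\to e^{-\theta}.$$

By (3.4), $\liminf\rho/\kappa^2\ge1$.

For the other direction, it will be shown that

$$P\{(\mathcal A_+\cap\mathcal A_-)\setminus\mathcal A\}\to0.\tag{3.14}$$

Call a multiple $t$ of $12\lambda$ a *hub* if $[t-6\lambda,t+6\lambda]$ is quiet. By (3.2), the multiples fail to be hubs independently, each with probability at most $2e^{-\lambda^3/1536}$. Also, $T=\exp\{\lambda^3/3+O(\lambda)\}$. So with probability tending to one, $0$ and $T$ are hubs, and consecutive hubs in $[0,T]$ are at most 1536 steps apart.

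An upper chain from $0$ to $T$ has an edge at distance between $\lambda$ and $6\lambda$ from any hub, on each side that lies in $[0,T]$. So by (3.3), on $\mathcal A_+$ any two consecutive hubs are joined by an upper chain. Likewise for $\mathcal A_-$. If $\mathcal A$ fails, some two consecutive hubs $t$ and $t+12\lambda j$ are not joined by a good chain. On the event in (3.14), then, the function

$$u\mapsto\lambda^{-2}[W(t+\lambda u)-W(t-6\lambda)]$$

lies in the set $S$ of (3.13), with $z=12j$.

This function is $\lambda^{-3/2}$ times a Brownian motion. By Schilder's theorem [3, Theorem 5.2.3], the probability that it lies in $S$ is at most $\exp\{-[I_j-o(1)]\lambda^3\}$, where $I_j$ is the infimum of $\tfrac12\int G'^2$ over the closure of $S$. If finite, this infimum is attained. So $I_j>1/3$ by (3.13). Summing over $t$ and over $j\le1536$ proves (3.14).

Consequently,

$$1-P(\mathcal A)\le2[1-P(\mathcal A_+)]+o(1)\le\theta+o(1).$$

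By (3.4), $\limsup\rho/\kappa^2\le-\theta^{-1}\log(1-\theta)$. Let $\theta\to0$. □

## 4. The Choice of Cells

The rule in (1.11) has two steps. First, $f$ is estimated by a moving average $\tilde f$, with the bandwidth chosen by Lepski's method [13]. Then the cells are chosen as if $\tilde f$ were the true density. The heights are still the raw frequencies (1.2).

Let $h$ run through the powers of $1/2$ in $[n^{-1/2},1]$, and let $h_0$ be the smallest of them. Put

$$f_h(x)=\frac{N(x-h,x+h]}{2nh},\qquad\hat A=1+\|f_{h_0}\|,\qquad\sigma(h)=3\Big(\frac{\hat A\log n}{nh}\Big)^{1/2}.\tag{4.1}$$

Let $\hat h$ be the largest $h$ such that $\|f_h-f_{h'}\|\le4\sigma(h')$ for all $h'\le h$. Set $\tilde f=f_{\hat h}$.

Enumerate the partitions whose edges are rational, and coincide with the integers outside a bounded set. The infimum defining $\Delta_n$ is unchanged if only these are allowed. Indeed, the empty cells far out can be redrawn freely, and moving the remaining edges slightly to the right changes no count. The rule is:

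(4.2) $\hat H$ is the first histogram in this list for which $\|H-\tilde f\|$ is within $1/n$ of its infimum over the list.

*Proof of* (1.11). By the triangle inequality,

$$\Delta_n\le\|\hat H-f\|\le\Delta_n+2\|\tilde f-f\|+1/n.\tag{4.3}$$

Let $A=\max f$. Apply (2.6) to the $O(n^2)$ intervals between quantiles of $F$ of orders $j/n$. For each $h$, use those of probability at most $2Ah+2/n$, with $m=3(2Ahn\log n)^{1/2}$. These intervals approximate every $(x-h,x+h]$ from inside and outside, to within probability $2/n$. So with probability tending to one,

$$\|f_h-Ef_h\|\le3[A\log n/(nh)]^{1/2}\quad\text{for all }h.$$

Also $\|Ef_h-f\|\le h\omega(h)$, where $\omega$ is the modulus of continuity of $f'$. On the event just described, therefore, $A\le\hat A\le A+2$ for large $n$.

Suppose $h^*\omega(h^*)\le\sigma(h^*)$. Then $\|f_h-f\|\le2\sigma(h)$ for all $h\le h^*$. So $\hat h\ge h^*$, and

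$$\|\tilde f-f\|\le\|f_{\hat h}-f_{h^*}\|+\|f_{h^*}-f\|\le6\sigma(h^*).$$

Under (1.1), $\omega(h)\to0$. So for any fixed $R$, one can eventually take $h^*\ge Rr_n$, and then $\sigma(h^*)\le CR^{-1/2}r_n$. Thus $\|\tilde f-f\|=o_p(r_n)$.

If $f'$ is Lipschitz, take $h^*$ to be a small multiple of $(\log n/n)^{1/5}$. Then $\|\tilde f-f\|=O_p(r_n^{6/5})$. Now use (4.3). For the last assertion, a change of order $r_n^{6/5}$ in $\Delta_n$ changes $n\Delta_n^3$ by $O_p(r_n^{1/5}\log n)=o_p(1)$. □

*Proof of* (1.12). Take $\varepsilon=(cQ)^{1/3}r_n$, with $c$ near $9/4$. Use fixed blocks and a small fixed $\theta$, as in the proof of (1.10a).

Let $Z$ be standard normal. A given cell of length $\ell$ fails to be good for $W$ with probability $P\{|Z|\ge\sqrt\ell\,(\lambda-\ell/2)\}$. This is smallest at $\ell=2\lambda/3$, where it equals

$$\psi(\lambda)=P\{Z^2\ge8\lambda^3/27\}=\exp\{-[\tfrac4{27}+o(1)]\lambda^3\}.\tag{4.4}$$

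Note that $\tfrac4{27}\cdot\tfrac94=\tfrac13$.

*Case 1: $c>9/4$.* On the $t$-scale, cut each block into equal cells of length $\approx2\lambda_B^-/3$. There are $O(n^{1/3})$ cells. By (4.4), with probability tending to one, all are good for $W_B$ at level $\lambda_B^-$. No merging is needed in the proof of (2.9a), so these nonrandom cells have errors below $\varepsilon$. Use (2.7) on zone II.

*Case 2: $c<9/4$, and $\mathcal C_n$ is finite.* Let $B$ be a block containing a maximum of $q$, and fix a partition. If one of its cells meets $B$ in a length greater than $3\lambda_B$ on the $t$-scale, its error on $B$ is at least $\varepsilon$.

Otherwise, merge the cells inside $B$ as in (2.9). This leaves at least $T_B/(4\lambda_B)$ nonrandom cells. On $\Omega_n$, the error on $B$ can be below $\varepsilon$ only if all of them are good for $W_B$ at level $\lambda_B^+$. By independence, the latter event has probability at most

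$$\exp\{-\psi(\lambda_B^+)\,T_B/(4\lambda_B)\}\le\exp(-n^\delta)$$

for some $\delta>0$ and all large $n$. Sum over $\mathcal C_n$.

*Case 3: $c<9/4$, and the widths are equal.* Consider such a histogram with error below $\varepsilon$. Its width is $O(r_n)$. If the width is below $n^{-1/2}$, join the cells in runs of equal size, to bring it into $[n^{-1/2},2n^{-1/2}]$. This adds $O(n^{-1/2})$ to the error.

Now round the width, and one edge in $B$, to multiples of $n^{-2}$. The edges of the cells meeting $B$ move by less than $1/n$. With probability tending to one, no interval of length $1/n$ near $B$ holds more than $\log n$ observations. So the error on $B$ changes by $O(n^{-1/2}\log n)=o(r_n)$. There are only $O(n^4)$ rounded partitions, and Case 2 applies with a slightly larger $c$. □

## 5. Examples

(5.1) *Example.* Let $f$ be the standard normal density. Then $q(x)=|x|e^{-x^2}/(2\pi)$. It has two maxima, at $\pm2^{-1/2}$, with $\beta_i=4$ and $Q=[2\pi(2e)^{1/2}]^{-1}$.

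So $\Delta_n/r_n$ tends to $0.408\ldots$, against $0.535\ldots$ for the best nonrandom cells. The location $L_n$ is near each maximum with probability tending to $1/2$. Given the maximum, it is asymptotically normal with variance $3/(4\log n)$. The obstacle is at neither the mode nor the points of steepest slope.

The argument of Sect. 2 uses the smoothness of $f$ only on the interval being studied. Condition (1.6) on the shape of $q$ enters only in evaluating (2.12). This allows two more examples.

(5.2) *Example.* Let $f(x)=e^{-x}$ for $x>0$, and $f(x)=0$ otherwise. Put an edge at 0; the cells to its left are empty and have no error. Here $q(x)=e^{-2x}$ has its supremum at the endpoint, where it is locally linear. Take

$$n\varepsilon^3=\log n-3\alpha(\log n)^{1/3}-3\log\log n+3x,$$

and substitute $u=3v/(2\log n)$ in (2.12). The integral over $y<v<y'$ tends to $\tfrac32Ke^{-x}(e^{-y}-e^{-y'})$. The rest of the proof of (1.10b) is unchanged. So for $y>0$,

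$$P\{\tfrac23L_n\log n<y\ \text{ and }\ \Delta_n<\varepsilon\}\to(1-e^{-y})\exp\{-\tfrac32Ke^{-x}\}.$$

Asymptotic independence persists, but the location is exponential.

(5.3) *Example.* Let $f$ be a decreasing density on $[0,1]$, with $f$ and $|f'|$ bounded away from zero, and $f'$ Hölder continuous. The Grenander estimator is the slope of the least concave majorant of $F_n$. It is a histogram in the sense of (1.2), with edges at the vertices of the majorant.

Let $J=(u,v]$ with $0<u<v<1$, and let $Q_J=\sup_Jq$. Apply [4, Theorem 2.2] to short subintervals of $J$. This shows that the maximum deviation of the Grenander estimator on $J$, divided by $r_n$, tends in probability to $(2Q_J)^{1/3}$. The proof of (1.10a), with $J$ as zone I, shows that $\Delta_n(J)/r_n$ tends to $Q_J^{1/3}$. So the maximum likelihood cells need asymptotically twice as many observations as the best cells to reach the same uniform accuracy on $J$.
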